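# Von Neumann Entropy Estimation with Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed small error, estimating the von Neumann entropy of a $d$-dimensional state takes $\Theta(d^2/\log^4 d)$ samples (Chen, Gao and Wang, 2026; Wang, 2026). We determine how far linear prior knowledge can reduce this cost. Suppose that $q$ known traceless observables are promised to have expectation zero. For every sufficiently small fixed error, the most helpful promise of this kind leaves sample complexity
$$
\frac{d^{\,2-\Theta(\sqrt q/d)}}{\log^4 d},
$$
up to constant factors and rounding. Thus no choice of $O(d^2/\log^2 d)$ such constraints saves more than a constant factor, and this threshold is tight. The lower bound places hard instances inside an arbitrary linear family, without unitary invariance.

We also determine the sample complexity under every known unitary symmetry, up to universal constants, for all errors below a universal constant. Finally, we show that the bias–variance tradeoff of the Chen–Gao–Wang estimator is optimal up to constants, when its degree is at least $\sqrt d$ and its variance exponent is at least one.

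## 1 Introduction

The Shannon entropy of a distribution on $d$ points can be estimated to small additive error $\varepsilon$ from $\Theta\big(\frac{d}{\varepsilon\log d}+\frac{\log^2d}{\varepsilon^2}\big)$ samples [JVHW15, WY16]. For the von Neumann entropy
$$
\mathrm S(\rho)=-\operatorname{tr}(\rho\log\rho),
$$
the plug-in estimator needs a number of samples quadratic in $d$ [AISW20]. Fanizza, O'Donnell and Wadhwa [FOW26] proved a nearly quadratic lower bound for all estimators. The lower bound of Wang [Wan26] and the polynomial estimator of Chen, Gao and Wang [CGW26] then gave the exact order,
$$
\Theta\left(\frac{d^2}{\varepsilon\log^2d\,(1+\varepsilon\log^2d)}+\frac{\log^2d}{\varepsilon^2}\right). \tag{1}
$$

These quantum lower bounds use states with a Haar-random eigenbasis, about which the estimator knows nothing. Often much is known in advance. A Choi state has a maximally mixed marginal, and a symmetric state is block diagonal. Such promises exclude the known hard instances, which raises the question:

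$$
\textit{How much must be known about a state before its entropy becomes cheaper to estimate?}
$$

For a family $\mathcal F$ of states, let $\mathsf n(\mathcal F,\varepsilon)$ be the least number of samples from which some joint measurement estimates $\mathrm S(\rho)$ to within $\varepsilon$, with probability at least $2/3$, for every $\rho\in\mathcal F$. For a real vector space $W$ of traceless Hermitian $d\times d$ matrices, let
$$
\mathcal F_W=\{\rho:\operatorname{tr}(A\rho)=0\text{ for all }A\in W\}.
$$
These are exactly the families defined by linear equations that $I/d$ satisfies. Some restriction of this kind is needed, since the single equation $\langle0|\rho|0\rangle=1$ determines $\rho$.

**Theorem 1.1 (Linear constraints).** *There is a universal $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, there are $c,C>0$ depending only on $\varepsilon$ for which the following hold for all $d\ge2$ and $0\le q<d^2$.*

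1. *Every $W$ with $\dim W\le q$ satisfies $\mathsf n(\mathcal F_W,\varepsilon)\ge\big\lfloor c\,d^{\,2-C\sqrt q/d}/\log^4d\big\rfloor$.*
2. *Some $W$ with $\dim W\le q$ satisfies $\mathsf n(\mathcal F_W,\varepsilon)\le C\,d^{\,2-c\sqrt q/d}/\log^4d$.*

Hence, at fixed small error, the estimator of [CGW26] stays optimal under every promise with $q=O(d^2/\log^2d)$, although it ignores the promise. For example, for a state of $t$ qubits it does not help to know that all marginals on at most $0.7t$ qubits are maximally mixed. Once $q=\omega(d^2/\log^2d)$, some promise does help.

The same tradeoff holds for Choi states.

**Corollary 1.2 (Choi states).** *Fix $\varepsilon\in(0,\varepsilon_0]$. For states on $\mathbb C^a\otimes\mathbb C^b$ with first marginal $I/a$ and $d=ab\ge2$, the sample complexity lies between $\lfloor c\,d^{\,2-C/b}/\log^4d\rfloor$ and $C\,d^{\,2-c/b}/\log^4d$, where $c,C>0$ depend only on $\varepsilon$. It has the unrestricted order if and only if $b=\Omega(\log d)$.*

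When the constraints come from a symmetry, we also obtain the dependence on $\varepsilon$. Let a known compact group act unitarily on $\mathbb C^d$. Suppose that its distinct irreducible components have dimensions $g_\ell$ and multiplicities $b_\ell\ge1$. The invariant states are then $\bigoplus_\ell\rho_\ell\otimes I/g_\ell$, with $\rho_\ell$ of size $b_\ell$. Put
$$
r=\sum_\ell b_\ell,\qquad D=\sum_\ell b_\ell^2,\qquad g=\min_\ell g_\ell .
$$
If $r=1$, there is only one invariant state.

**Theorem 1.3 (Symmetry).** *For $r\ge2$ and $0<\varepsilon\le\varepsilon_0$, the sample complexity for invariant states is*
$$
\Theta\left(\frac{r}{\varepsilon\log r}+\frac{D}{\varepsilon\log^2r\,(1+\varepsilon\log^2r)}+\frac{\log^2(d/g)}{\varepsilon^2}\right), \tag{2}
$$
*with universal implied constants.*

Formula (2) contains both the classical rate and (1). It also shows that, at fixed error, a classical–quantum state costs no more than a classical distribution of the same dimension until its quantum part exceeds dimension of order $\log^3d$.

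Our last result concerns the main technical estimate of [CGW26]. Put
$$
\Phi=\min\left\{\frac K{n^{1/4}},\,K\sqrt{\frac dn}\right\}+\frac{K^2}n .
$$
Their degree-$K$ estimator on $n\ge2K$ samples has bias $O(d/K^2)$ and variance $O(\log^2d/n+e^{O(\Phi)}/K^4)$. The optimality of (1) concerns only $\Phi=O(\log d)$. We show that the variance bound has the right form for every $\Phi\ge1$.

**Theorem 1.4 (Variance).** *There is a universal $c>0$ with the following property. Let $d\ge2$, $n\ge1$ and $K\ge\sqrt d$ be integers, and suppose that an estimator on $n$ samples has bias at most $cd/K^2$ on every $d$-dimensional state. Then $n\ge K$. If $\Phi\ge1$, its worst-case variance is at least $c\,(\log^2d/n+e^{\Phi}/K^4)$.*

Table 1 lists the resulting sample complexities. We have not optimized $\varepsilon_0$, and we do not determine the constants in the exponents.

**Table 1.** Sample complexity at fixed small error, up to constant factors and rounding.

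| Family of states | Sample complexity | References |
|---|---|---|
| Diagonal | $d/\log d$ | [JVHW15, WY16] |
| Unrestricted | $d^2/\log^4d$ | [CGW26, Wan26] |
| Every $\mathcal F_W$ with $\dim W=O(d^2/\log^2d)$ | $d^2/\log^4d$ | Theorem 1.1 |
| Easiest $\mathcal F_W$ with $\dim W\le q$ | $d^{2-\Theta(\sqrt q/d)}/\log^4d$ | Theorem 1.1 |
| Choi states, output dimension $b$ | $d^{2-\Theta(1/b)}/\log^4d$ | Corollary 1.2 |
| Classical–quantum, quantum dimension $b$ | $d/\log d+db/\log^4d$ | Theorem 1.3 |
| $t$ qubits, commuting with particle number | $4^t/t^{9/2}$ | Theorem 1.3 |
| $t$ qubits, permutation invariant | $t^3/\log^4t$ | Theorem 1.3 |

### 1.1 Technique Overview

**Prior approaches.** Classical lower bounds draw probabilities from two laws with matching moments [JVHW15, WY16]. The closest work to ours is [Wan26], which attaches such values to Haar-random directions. We use that idea in both of our constructions. The ensembles of [Wan26] and [FOW26] are unitarily invariant, so they do not lie in $\mathcal F_W$ for any $W\neq0$. Tomography under a known symmetry is studied in [YOPG26].

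**Hard instances in a linear family.** We form a sum of random rank-one perturbations of $I/d$ and project it onto the constraints. The projection is not a quantum channel. It does contract the Hilbert–Schmidt norm, and this is enough to preserve indistinguishability.

The main difficulty is positivity. Matching $N$ moments requires eigenvalues of order $N^2/d$, and the projection can turn them into negative eigenvalues. We first rescale the constraints so that they are spread evenly over $\mathbb C^d$, by a regularized form of the change of density of Lewis [Lew78] and Forster [For02]. We then show that the projection moves the spectrum by only an $O(q/d^2)$ fraction of the largest eigenvalue, plus a harmless bulk term. This permits $N\approx d/\sqrt q$.

A logarithmic loss in this step would give the wrong threshold. We avoid it by applying the inequality of Bandeira, Boedihardjo and van Handel [BBvH23] twice, following the iteration method of [BLNvH25].

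**Hard instances under symmetry.** Blocks may be too small for concentration within a block, and Theorem 1.4 needs exponentially small distinguishing advantage. We therefore generate the eigenvalues by stick-breaking, a device from Bayesian statistics [Set94]. The resulting state has trace exactly one and is affine in each random parameter, so no truncation is needed.

**The estimators.** Our upper bounds adapt the estimator of [CGW26]. We rescale its polynomial to a known spectral interval, as is done in [BST26], or choose a separate degree for each block from a pilot sample.

## 2 Preliminaries

Logarithms are natural. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $h$ for the binary entropy. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines.

For independent uniform unit vectors $u,v\in\mathbb R^p$,
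$$
\mathbb E\langle u,v\rangle^{2k}=\frac{(2k-1)!!}{p(p+2)\cdots(p+2k-2)}\le\frac{(2k-1)!!}{p^k}. \tag{3}
$$

### 2.1 Moment matching

**Lemma 2.1 (Matching pair).** *There are constants $C_0\ge1$ and $c_0>0$ with the following property. For every odd $N\ge1$ and every $\delta>0$, there are probability laws $\nu_0,\nu_1$ on $\{0\}\cup[\delta/8,N^2\delta]$ such that, writing $\Delta f=\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f$:*

1. *$\Delta y^k=0$ for $0\le k\le N$, and $\mathbb E y^2\le C_0^2\delta^2$ under both laws.*
2. *$\Delta\frac{y}{y+v}\ge c_0e^{-16v/\delta}$ for every $v>0$.*
3. *If $N^2\delta\le1$, then $\Delta h\ge c_0\delta/16$.*

Appendix A gives an explicit construction.

### 2.2 Gaussian matrices

Let $Z=\sum_i\gamma_iA_i$, where the $\gamma_i$ are independent standard real Gaussians and the $A_i$ are complex matrices. Define
$$
\mathsf s(Z)^2=\max\Big\{\Big\|\sum_iA_iA_i^\dagger\Big\|,\Big\|\sum_iA_i^\dagger A_i\Big\|\Big\},\qquad
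\mathsf v(Z)=\sup_{\sum_i|z_i|^2\le1}\Big\|\sum_iz_iA_i\Big\|_2 ,
$$
with the supremum over complex $z_i$. For a random matrix $Z$, write $\|Z\|_{(p)}=(\mathbb E\|Z\|^p)^{1/p}$, always with $p=\lceil2\log d\rceil$.

**Lemma 2.2** ([BBvH23, Corollary 2.2 and Lemma 2.5], after integrating the tail bound). *If $Z$ has at most $d^3$ rows and at most $d^3$ columns, then*
$$
\|Z\|_{(p)}\le C\big(\mathsf s(Z)+\mathsf v(Z)\log^{3/2}d\big).
$$

### 2.3 Polynomial estimators

**Lemma 2.3 (Blockwise estimator).** *Fix a decomposition of $\mathbb C^r$, $r\ge2$, into blocks of sizes $b_\ell$. Fix $\Lambda\in(0,1]$ and integers $2\le K_\ell\le n/2$, and put $\delta_\ell=\Lambda/K_\ell^2$. There is an estimator on $n$ samples that, on every state $\rho=\bigoplus_\ell\rho_\ell$ with $\|\rho\|\le\Lambda$, has bias at most $2\sum_\ell b_\ell\delta_\ell$ and variance at most*
$$
\frac{C\log^2r}n+\sum_\ell\delta_\ell^2\sum_{j=2}^{K_\ell}\left(\frac{C(s_{\ell j}+j)}{n\delta_\ell j^2}\right)^j,
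\qquad s_{\ell j}=\min\left\{b_\ell,\frac{\operatorname{tr}\rho_\ell}{j^2\delta_\ell}\right\}. \tag{4}
$$

Appendix B derives this from the kernel bounds of [CGW26].

## 3 The hard instance

Fix $W$ with $\dim W\le q$. We use small universal constants $\delta$ and $\eta$, chosen in this order, and assume that $d$ is sufficiently large. Put
$$
\beta=\frac{q+1}{\eta d^2},
$$
and assume $\beta\le1$ throughout Sections 3 and 4. Let $N$ be the largest odd integer not exceeding $\min\{\log d,\beta^{-1/2}\}$, and let $M=N^2\delta$. Let $\nu_0,\nu_1$ be given by Lemma 2.1.

**Lemma 3.1 (Balancing the constraints).** *There are a matrix $0\preceq T\preceq I$ and at most $q+1$ Hermitian matrices $H_k$ such that the map $P(X)=\sum_k\operatorname{tr}(H_kX)H_k$ satisfies the following.*

1. *$\operatorname{tr}(I-T)\le\eta d$ and $\sum_kH_k^2\preceq\beta d\,I$.*
2. *The Gram matrix $(\operatorname{tr}H_kH_l)_{k,l}$ is at most the identity. Hence $0\preceq P\preceq\mathrm{id}$ for the Hilbert–Schmidt inner product.*
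3. *$P$ fixes $T^{1/2}AT^{1/2}$ for every $A\in W\oplus\mathbb RI$.*

Define
$$
\Psi(X)=T^{1/2}\big(X-P(X)\big)T^{1/2}.
$$
This map is a Hilbert–Schmidt contraction. By part 3, $\Psi(X)$ is traceless and orthogonal to $W$. The following procedure therefore always returns a state in $\mathcal F_W$.

> **Algorithm 1.** Sampling from the prior $\Pi_e$, for $e\in\{0,1\}$.
>
> 1. Independently draw $y_1,\dots,y_d\sim\nu_e$ and uniform unit vectors $u_1,\dots,u_d\in\mathbb R^d$.
> 2. Let $\xi_i=u_iu_i^{\mathsf T}-I/d$ and $X=\sum_iy_i\xi_i$.
> 3. If $\Psi(X)\succeq-I/2$, return $\rho=(I+\Psi(X))/d$. Otherwise return $I/d$.

**Proposition 3.2 (Positivity).** *Suppose that the $y_i$ are independent and each has law $\nu_0$ or $\nu_1$, except that one of them may be a fixed number in $[0,M]$. Then $\Psi(X)\succeq-I/2$ with probability at least $1-2d^{-2}$.*

**Proposition 3.3 (Entropy gap).** *There are a universal $\gamma>0$ and numbers $S_0,S_1$ with $S_1-S_0\ge\gamma$ such that $|\mathrm S(\rho)-S_e|\le\gamma/4$ with probability at least $0.95$ under $\Pi_e$.*

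**Proposition 3.4 (Indistinguishability).** *If $n\le d^{\,2-4/N}/(16\log^4d)$, then*
$$
\big\|\mathbb E_{\Pi_1}\rho^{\otimes n}-\mathbb E_{\Pi_0}\rho^{\otimes n}\big\|_1\le C/d.
$$

## 4 Analysis of the hard instance

We first construct $\Psi$. We then prove positivity, which both remaining propositions use.

### 4.1 Balancing the constraints

*Proof of Lemma 3.1.* Let $(A_k)$ be a basis of $W\oplus\mathbb RI$, and put $\lambda=1/(\beta d)$. For $\zeta>0$ and $T\succ0$, let
$$
\widetilde A_k=T^{1/2}A_kT^{1/2},\qquad \Gamma=\big(\operatorname{tr}\widetilde A_k\widetilde A_l\big)_{k,l}+\zeta I .
$$
Choose $T\succ0$ to maximize
$$
\log\det T-\operatorname{tr}T-\tfrac\lambda2\log\det\Gamma .
$$
A maximizer exists. Indeed, the last term is bounded above, and the sum of the first two tends to $-\infty$ when an eigenvalue of $T$ tends to $0$ or $\infty$.

Differentiate along $T^{1/2}(I+tZ)T^{1/2}$, for arbitrary Hermitian $Z$. Since $\Gamma_{kl}$ has derivative $\operatorname{tr}Z(\widetilde A_k\widetilde A_l+\widetilde A_l\widetilde A_k)$ at $t=0$, stationarity gives
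$$
I-T=\lambda\sum_{k,l}(\Gamma^{-1})_{kl}\widetilde A_k\widetilde A_l=\lambda\sum_kH_k^2,
\qquad H_k:=\sum_l(\Gamma^{-1/2})_{kl}\widetilde A_l .
$$
In particular, $T\preceq I$ and $\sum_kH_k^2\preceq I/\lambda$. The Gram matrix of the $H_k$ is $I-\zeta\Gamma^{-1}\preceq I$, so $\operatorname{tr}(I-T)\le\lambda(q+1)=\eta d$. This proves parts 1 and 2.

Let $\mathcal Lz=\sum_kz_k\widetilde A_k$. Then $P=\mathcal L(\mathcal L^*\mathcal L+\zeta)^{-1}\mathcal L^*$, so
$$
(\mathrm{id}-P)\mathcal L=\zeta\,\mathcal L(\mathcal L^*\mathcal L+\zeta)^{-1}.
$$
The right side has norm at most $\sqrt\zeta/2$. The matrices $T$ and $H_k$ stay bounded as $\zeta\to0$, and any subsequential limit satisfies all three parts. ∎

### 4.2 Positivity

**Lemma 4.1 (Norm of the correction).** *For fixed $y\in[0,M]^d$,*
$$
\|P(X)\|_{(p)}\le C\left(\sqrt{\beta/d}\,\|y\|_2+\beta M+\frac{M\log^{3/2}d}{\sqrt d}\right).
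$$

*Proof.* Let $x_i,x_i'$ be independent standard Gaussian vectors in $\mathbb R^d$, and take $u_i=x_i/\|x_i\|_2$. Then $X$ is the conditional expectation, given the $u_i$, of
$$
\frac1d\sum_iy_i\big(x_ix_i^{\mathsf T}-x_i'x_i'^{\mathsf T}\big).
$$
Rotating each pair $(x_i,x_i')$ by $\pi/4$ turns the bracket into $x_ix_i'^{\mathsf T}+x_i'x_i^{\mathsf T}$ without changing its law. Jensen's inequality gives
$$
\|P(X)\|_{(p)}\le\frac2d\|Z\|_{(p)},\qquad Z=\sum_iy_iP(x_ix_i'^{\mathsf T}). \tag{5}
$$

Write $P_{ab}=P(|a\rangle\langle b|)=\sum_k\langle b|H_k|a\rangle H_k$. Given the $x_i'$, the matrix $Z$ is Gaussian, with coefficient matrices $A_{ia}=y_i\sum_bx'_{ib}P_{ab}$. Since $P$ is a contraction, $\mathsf v(Z)$ is at most $M$ times the operator norm of the matrix with columns $x_i'$. The $L^p$ norm of this bound is at most $CM\sqrt d$. Moreover, $\mathsf s(Z)=\max\{\|Z'\|,\|Z''\|\}$, where
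$$
Z'=\sum_{i,a}A_{ia}\otimes\langle i,a|,\qquad Z''=\sum_{i,a}A_{ia}^\dagger\otimes\langle i,a| .
$$

The $d\times d^3$ matrix $Z'$ is itself Gaussian, with coefficients $A'_{ib}=y_i\sum_aP_{ab}\otimes\langle i,a|$. By Lemma 3.1,
$$
\sum_{i,b}A'_{ib}A_{ib}'^\dagger=\|y\|_2^2\sum_{k,l}\operatorname{tr}(H_kH_l)H_kH_l\preceq\|y\|_2^2\sum_kH_k^2\preceq\beta d\,\|y\|_2^2\,I .
$$
The other sum is
$$
\sum_{i,b}A_{ib}'^\dagger A'_{ib}=\bigoplus_iy_i^2J^\dagger J,\qquad
J=\sum_{a,b}P_{ab}\otimes|b\rangle\langle a|=\sum_kH_k\otimes H_k .
$$
The operator Cauchy–Schwarz inequality gives $\|J\|\le\|\sum_kH_k^2\|\le\beta d$. Finally,
$$
\Big\|\sum_{i,b}z_{ib}A'_{ib}\Big\|_2^2=\sum_{i,a}y_i^2\Big\|P\Big(\sum_bz_{ib}|a\rangle\langle b|\Big)\Big\|_2^2\le M^2d\sum_{i,b}|z_{ib}|^2 .
$$
Thus
$$
\mathsf s(Z')\le\sqrt{\beta d}\,\|y\|_2+\beta dM,\qquad \mathsf v(Z')\le M\sqrt d .
$$
The same bounds hold for $Z''$. There $P_{ab}$ is replaced by $P_{ba}$, and $J$ by $\sum_kH_k\otimes H_k^{\mathsf T}$.

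Apply Lemma 2.2 conditionally to $Z$, and then to $Z'$ and $Z''$. Substituting the result into (5) proves the lemma. ∎

*Proof of Proposition 3.2.* By Lemma 2.1 and Hoeffding's inequality, $\|y\|_2^2\le4C_0^2\delta^2d$ except with probability $\exp(-d/\log^8d)\le d^{-2}$. Fix such a $y$. Then
$$
X\succeq-\frac1d\sum_iy_i\,I\succeq-2C_0\delta I .
$$
Since $\beta\le1$, $\beta M\le\delta$ and $M\le\delta\log^2d$, Lemma 4.1 gives $\|P(X)\|_{(p)}\le C\delta$, with $C$ independent of $\delta$ and $\eta$. By Markov's inequality, $\|P(X)\|\le eC\delta$ except with probability $e^{-p}\le d^{-2}$.

We now fix $\delta$ so that $2C_0\delta\le1/4$ and $eC\delta\le1/4$. Outside the two exceptional events, $\Psi(X)\succeq-T/2\succeq-I/2$. ∎

### 4.3 The entropy gap

*Proof of Proposition 3.3.* For $A\succeq-I/2$, let
$$
f(A)=-\tfrac1d\operatorname{tr}\big[(I+A)\log(I+A)\big].
$$
On the event of Proposition 3.2, $\mathrm S(\rho)=\log d+f(\Psi(X))$. Let $\mu\le1/8$ be the common mean of $\nu_0$ and $\nu_1$, and put
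$$
X'=\sum_iy_iu_iu_i^{\mathsf T}-\mu I,\qquad S_e=\log d+\mathbb E_{\Pi_e}f(X').
$$

*Separation of the means.* Change the laws of the $y_i$ from $\nu_0$ to $\nu_1$ one at a time. At step $i$, condition on everything except $y=y_i$. Write $I+X'=Y+yu_iu_i^{\mathsf T}$ and $z_t=u_i^{\mathsf T}(Y+t)^{-1}u_i$. The identity
$$
-x\log x=1-x+\int_0^\infty\left(\log\frac{x+t}{1+t}-\frac{x-1}{1+t}\right)dt
$$
and the matrix determinant lemma show that $d\cdot f(X')$ is an affine function of $y$ plus
$$
\int_0^\infty\Big(\log(1+z_ty)-\frac y{1+t}\Big)dt.
$$
Affine terms vanish under $\Delta$. By Lemma 2.1,
$$
\Delta\log(1+z_ty)=\int_{1/z_t}^\infty\Delta\frac y{y+v}\,\frac{dv}v\ge c_0\int_{1/z_t}^\infty e^{-16v/\delta}\,\frac{dv}v\ge0 .
$$
Jensen's inequality gives $1/z_t\le t+u_i^{\mathsf T}Yu_i$, and $\mathbb E\,u_i^{\mathsf T}Yu_i\le1$. So with probability at least $1/2$, we have $1/z_t\le3$ for all $t\le1$. Summing over the $d$ steps,
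$$
S_1-S_0\ge\gamma:=\frac{c_0}2\int_3^\infty e^{-16v/\delta}\,\frac{dv}v .
$$
This constant does not depend on $\eta$.

*Concentration.* The spectrum of $I+X'$ lies in $[1/2,1+dM]$. Hence setting $y_i$ to zero changes $f(X')$ by at most $CM\log d/d$. The Efron–Stein inequality gives $\operatorname{Var}f(X')\le CM^2\log^2d/d=o(1)$.

*The effect of $\Psi$.* Write $\|A\|_\circ=\|A\|_2/\sqrt d$. For $x\ge-1/2$ we have $|1+\log(1+x)|\le1+2|x|$. Differentiating along the segment from $A$ to $B$ therefore gives
$$
|f(A)-f(B)|\le(1+2\|A\|_\circ+2\|B\|_\circ)\,\|A-B\|_\circ . \tag{6}
$$
For Hermitian $A$, the variable $\operatorname{tr}(A\xi_i)$ has mean zero and variance at most $2\|A\|_2^2/d^2$. Since $\mathbb Ey_i^2\le1/2$, we get $\mathbb E(\operatorname{tr}AX)^2\le\|A\|_2^2/d$. It follows that every linear map $\mathcal M$ on Hermitian matrices satisfies
$$
\mathbb E\|\mathcal M(X)\|_\circ^2\le\|\mathcal M\|_2^2/d^2 .
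$$

If $t_a$ are the eigenvalues of $T$, the map $A\mapsto A-T^{1/2}AT^{1/2}$ has squared Hilbert–Schmidt norm
$$
\sum_{a,b}(1-\sqrt{t_at_b})^2\le\sum_{a,b}(2-t_a-t_b)\le2\eta d^2 .
$$
Also $\|P\|_2^2\le q+1\le\eta d^2$. Hence $\mathbb E\|X\|_\circ^2\le1$ and $\mathbb E\|\Psi(X)-X\|_\circ^2\le6\eta$. Since $X-X'=(\mu-\frac1d\sum_iy_i)I$, we also have $\mathbb E\|X-X'\|_\circ^2\le1/d$.

By (6) and Cauchy–Schwarz, the expectation of $|f(\Psi(X))-f(X')|$ over the event of Proposition 3.2 is at most $C(\sqrt\eta+d^{-1/2})$. We now fix $\eta$ sufficiently small in terms of $\gamma$. Markov's and Chebyshev's inequalities finish the proof. ∎

### 4.4 Indistinguishability

*Proof of Proposition 3.4.* Again change one law at a time. At step $i$, let $\mathcal G$ be the event that $\Psi(X)\succeq-I/2$ both at $y_i=0$ and at $y_i=M$. This event does not depend on $y_i$, and it has probability at least $1-4d^{-2}$. On $\mathcal G$, the inequality holds for every $y_i\in[0,M]$ by convexity.

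Condition on $(y_k,u_k)_{k\ne i}$, and let $\sigma$ be the value of $(I+\Psi(X))/d$ at $y_i=0$. We may assume $\sigma\succeq I/(2d)$, since otherwise $\mathcal G$ fails. Expanding the tensor power gives
$$
\mathbb E_{u_i}\big[\mathbf 1_{\mathcal G}\,\rho^{\otimes n}\big]=\sum_{k=0}^ny_i^kR_k,\qquad
R_k=d^{-k}\sum_{\substack{S\subseteq[n]\\|S|=k}}\mathbb E_{u_i}\big[\mathbf 1_{\mathcal G}\Psi(\xi_i)^{\otimes S}\big]\otimes\sigma^{\otimes S^c}.
$$
By Cauchy–Schwarz, $\|R_k\|_1\le\|(\sigma^{-1/2})^{\otimes n}R_k\|_2$. Terms with different $S$ are orthogonal in this weighted norm, because $\Psi(\xi_i)$ is traceless. Since $\Psi^{\otimes k}$ is a contraction,
$$
\|R_k\|_1^2\le\binom nk\Big(\frac2d\Big)^k\big\|\mathbb E_{u_i}[\mathbf 1_{\mathcal G}\,\xi_i^{\otimes k}]\big\|_2^2
\le\binom nk\Big(\frac2d\Big)^k\,\mathbb E\Big|\langle u,v\rangle^2-\frac1d\Big|^k ,
$$
where $u,v$ are independent uniform unit vectors. For $k\ge1$, (3) bounds the last expectation by $((2k-1)!!+1)/d^k\le2^kk!/d^k$. Thus $\|R_k\|_1\le(2\sqrt n/d)^k$.

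We have $\Delta y^k=0$ for $k\le N$, and $|\Delta y^k|\le M^k$ for all $k$. The hypothesis gives $2M\sqrt n/d\le d^{-2/N}/2$. Step $i$ therefore changes the average state in trace norm by at most
$$
8d^{-2}+\sum_{k>N}\left(\frac{2M\sqrt n}d\right)^k\le9d^{-2}.
$$
Summing over $i$ proves the proposition. ∎

## 5 Proof of the main theorem

The matching examples are promises that bound the largest eigenvalue.

**Proposition 5.1 (Bounded spectrum).** *Fix $\varepsilon\in(0,1]$. For $k\ge1$, the states with $\|\rho\|\le k/d$ have sample complexity at most $C d^{\,2-c/\sqrt k}/\log^4d$, where $c,C>0$ depend only on $\varepsilon$.*

*Proof.* Let $K=\lceil\sqrt{4k/\varepsilon}\,\rceil$. We show that $O_\varepsilon(d^{\,2-1/(2K)}/\log^4d)$ samples suffice. If $d$ is bounded or $K>\frac14\log d$, this follows from the upper bound in (1).

Otherwise, apply Lemma 2.3 with one block, $\Lambda=k/d$ and degree $K$. Then $\varepsilon/(16d)\le\delta_1\le\varepsilon/(4d)$, so the bias is at most $\varepsilon/2$. For $j\le K$ we have $j^3\delta_1\le1$, and so $s_{1j}+j\le2/(j^2\delta_1)$.

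Take $n=\lceil2C d^{-1/K}/(\delta_1^2K^4)\rceil$, with $C$ as in (4). Then $n\ge2K$, and the $j$-th term of the inner sum in (4) is at most
$$
d^{\,j/K}(K/j)^{4j}\le d\,e^{4K/e}\le d^{3/2}.
$$
The variance is thus at most $C\log^2d/n+K\delta_1^2d^{3/2}=o(1)$, and Chebyshev's inequality applies. Finally, $d^{-1/K}K^{-4}\le Cd^{-1/(2K)}/\log^4d$, because $x^4e^{-x/2}$ is bounded for $x\geq0$. ∎

*Proof of Theorem 1.1.* For part 1, if $d$ is bounded or $\beta>1$, suitable $c$ and $C$ make the stated bound zero. Otherwise Section 3 applies.

Let $\varepsilon_0\le\gamma/5$, and compare the output of an estimator with $(S_0+S_1)/2$. By Proposition 3.3, this identifies $e$ with probability at least $2/3-0.05>0.6$ under each prior. By Proposition 3.4, the estimator must use more than $d^{\,2-4/N}/(16\log^4d)$ samples. Since $N\ge\frac13\min\{\log d,\beta^{-1/2}\}$,
$$
d^{-4/N}\ge e^{-12}\,d^{-12\sqrt\beta}\ge c\,d^{-C\sqrt q/d}.
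$$

For part 2, if $q<2d$, take $W=0$ and use (1). Otherwise let $k=\lceil2d^2/q\rceil\le d$, and split the coordinates into $k$ blocks of size at most $2d/k$. Let $W$ consist of the traceless block-diagonal Hermitian matrices, so that $\dim W\le2d^2/k\le q$.

Every $\rho\in\mathcal F_W$ has block-diagonal part $I/d$. This part is the average of $U^j\rho U^{-j}$ over $0\le j<k$, where $U$ acts on block $\ell$ as $e^{2\pi\mathrm i\ell/k}$. Hence $\rho\preceq kI/d$, and Proposition 5.1 applies. ∎

*Proof of Corollary 1.2.* The family is $\mathcal F_W$ for $W=\{A\otimes I:A=A^\dagger,\ \operatorname{tr}A=0\}$. Here $\sqrt{\dim W}/d\le1/b$, which gives the lower bound. Averaging $\rho$ over the $b^2$ Weyl unitaries on the second factor gives $I/d$. Hence $\rho\preceq b^2I/d$, and Proposition 5.1 gives the upper bound. ∎

## 6 Symmetric states and optimal variance

### 6.1 A stick-breaking instance

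Consider block-diagonal states on $\mathbb C^r$, $r\ge2$, with block sizes $b_\ell$. Fix $n\ge1$ and put $n'=\max\{n,D\}$.

In each block, draw an independent Haar-random real orthonormal basis. Call its first $\lceil b_\ell/2\rceil-1$ vectors the *reservoir*, and give them eigenvalue $a_\ell=b_\ell/(64n')$. The reservoirs have total weight $\alpha\le1/128$.

List the remaining vectors in a fixed order as $u_1,\dots,u_{s+1}$, with the last one in a largest block. Let $b(i)$ be the size of the block containing $u_i$. Block $\ell$ contributes $\lfloor b_\ell/2\rfloor+1$ vectors, so
$$
r/3\le s<r,\qquad D/3\le\sum_{i\le s}b(i)\le D. \tag{7}
$$

Fix an odd $N$ and scales $\delta_1,\dots,\delta_s>0$ with
$$
N^2\delta_i\le1,\qquad \sum_i\delta_i\le\frac1{2C_0}. \tag{8}
$$
Under hypothesis $e\in\{0,1\}$, draw the $y_i$ independently, with $y_i$ having the law $\nu_e$ of Lemma 2.1 at scale $\delta_i$. Set $y_{s+1}=1$, and give $u_i$ the eigenvalue
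$$
(1-\alpha)\pi_iy_i,\qquad \pi_i=\prod_{k<i}(1-y_k).
$$
This defines a block-diagonal state $\rho$. Write $\mathbb E_e$ for expectation under hypothesis $e$.

**Proposition 6.1 (Entropy gap).** *For a universal $c_1>0$, we have $\mathbb E_1\mathrm S(\rho)-\mathbb E_0\mathrm S(\rho)\ge c_1\sum_i\delta_i$. Under either hypothesis, $\operatorname{Var}\mathrm S(\rho)\le C\sum_i\delta_i^2\log^2(24r/\delta_i)$.*

*Proof.* By the chain rule, $\mathrm S(\rho)$ is a constant plus $(1-\alpha)\sum_{i\le s}\pi_ih(y_i)$. The factor $\pi_i$ is independent of $y_i$. Its mean is the same under both hypotheses, and is at least $1/2$ by (8). Lemma 2.1 now gives the gap.

Setting $y_i$ to zero changes the entropy by at most $h(y_i)+y_i\log r\le y_i\log(24r/\delta_i)$. The Efron–Stein inequality gives the variance bound. ∎

**Proposition 6.2 (Indistinguishability).** *If $n\le N$, then $\mathbb E_1\rho^{\otimes n}=\mathbb E_0\rho^{\otimes n}$. For general $n$, suppose that every $i$ satisfies*
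$$
\delta_i\le\max\left\{\frac1{24nN},\ \frac{b(i)}{256N^2\sqrt{nn'}}\right\}. \tag{9}
$$
*Let $Y$ be the real outcome of a measurement on $n$ samples, with variance at most $V$ on every block-diagonal state. Then $|\mathbb E_1Y-\mathbb E_0Y|\le s\,e^{-N}\sqrt V$.*

*Proof.* The first claim holds because $\rho$ is affine in each $y_i$.

For the second, let $G$ be the first-moment operator of the measurement. If a block-diagonal state $\sigma$ has mean outcome $\kappa$, the operator Jensen inequality gives
$$
\operatorname{tr}\big[\sigma^{\otimes n}(G-\kappa)^2\big]\le V. \tag{10}
$$

Change one law at a time. At step $i$, condition on $y_k$ and $u_k$ for all $k\ne i$. Put $b=b(i)$, and let $a$ be the reservoir eigenvalue of this block. Then $u=u_i$ is uniform on the sphere of a fixed real subspace of dimension $p=\lceil b/2\rceil$, spanned by $u$ and the reservoir. As a function of $y=y_i$,
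$$
\rho(y,u)=\rho(0,u)+wy\,(uu^{\mathsf T}-\tau).
$$
Here $w=(1-\alpha)\pi_i$, and $\tau$ is the normalized state formed by the later sticks. We may assume $w>0$.

Let $F(y)=\mathbb E_u\operatorname{tr}[G\rho(y,u)^{\otimes n}]$ and $R=4N^2\delta_i$. We claim that, for some constant $\kappa$,
$$
|F(y)-\kappa|\le e^{N/3}\sqrt V\qquad\text{for all complex }|y|\le R. \tag{11}
$$
Given (11), Cauchy's estimate and moment matching yield
$$
|\Delta F|\le e^{N/3}\sqrt V\sum_{k>N}4^{-k}\le e^{-N}\sqrt V,
$$
and summing over $i$ finishes the proof.

*Case 1: $\delta_i\le1/(24nN)$.* Write $\rho(y,u)=(1-y)\rho(0,u)+y\rho(1,u)$ and expand the tensor power into product states. Bound $|y|$ by $R$ and $|1-y|$ by $1+R$. If $\kappa_u$ is the mean outcome on $\sigma_u=\rho(\frac R{1+2R},u)$, this gives
$$
\big|\operatorname{tr}[(G-\kappa_u)\rho(y,u)^{\otimes n}]\big|\le(1+2R)^n\operatorname{tr}\big[|G-\kappa_u|\,\sigma_u^{\otimes n}\big]\le e^{2nR}\sqrt V .
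$$
Since $2nR\le N/3$, averaging over $u$ proves (11).

*Case 2: the second bound in (9) holds.* The matrix $\sigma_0=\rho(0,u)+a\,uu^{\mathsf T}$ does not depend on $u$, and its support contains that of $\rho(y,u)$. With inverses taken on this support,
$$
\operatorname{tr}\big[\rho(y,v)^\dagger\sigma_0^{-1}\rho(y,u)\big]=1-a+\frac{|wy-a|^2}a\langle u,v\rangle^2+w|y|^2 .
$$
Let $\sigma=\sigma_0/(1+a)$, which is a block-diagonal state. Multiplying the identity by $1+a\le2$ and taking $n$-th powers gives
$$
\big\|(\sigma^{-1/2})^{\otimes n}\,\mathbb E_u\rho(y,u)^{\otimes n}\big\|_2^2\le e^{2nR^2}\,\mathbb E_{u,v}\exp\left(\frac{2n(R+a)^2}a\langle u,v\rangle^2\right).
$$
Both $R$ and $a$ are at most $b/(64\sqrt{nn'})$. Therefore $2nR^2\le1/2048$ and $2n(R+a)^2/a\le b/8\le p/4$. By (3), the last expectation is at most $\sqrt2$, so the right side is less than $e^{2/3}$. Cauchy–Schwarz and (10) now prove (11). ∎

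### 6.2 Proof of Theorem 1.3

**The last term of (2).** Let $\omega_0$ be maximally mixed on an irreducible subspace of dimension $g$, and let $\omega_1$ be maximally mixed on its orthogonal complement. The invariant states
$$
\rho_\theta=\cos^2\theta\;\omega_0+\sin^2\theta\;\omega_1,\qquad 0\le\theta\le\pi/2, \tag{12}
$$
start at entropy $\log g$ and pass through $I/d$. Subdividing this path gives $\theta,\theta'$ with $|\theta-\theta'|\le C\varepsilon/\log(d/g)$ whose entropies differ by at least $3\varepsilon$. The two states have fidelity $\cos(\theta-\theta')$, so their $n$-th tensor powers are at trace distance at most $\sqrt n\,|\theta-\theta'|$. Hence $n\ge c\log^2(d/g)/\varepsilon^2$.

**Reduction to $g_\ell=1$.** Known channels convert $\rho=\bigoplus_\ell\rho_\ell\otimes I/g_\ell$ to $\widetilde\rho=\bigoplus_\ell\rho_\ell$ and back. Moreover,
$$
\mathrm S(\rho)-\mathrm S(\widetilde\rho)=\sum_\ell\operatorname{tr}(\rho_\ell)\log g_\ell .
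$$
Measuring the block label estimates this difference with $O(\log^2(d/g)/\varepsilon^2)$ samples. So an estimator for either entropy gives one for the other with error $2\varepsilon$, after a constant number of repetitions to boost its success probability.

By the previous paragraph and $d/g\ge r$, it suffices to treat $g_\ell=1$. We may also assume that $r$ is large, since for bounded $r$ the bound $O(\varepsilon^{-2})$ follows from (1). Put $L=\log r$.

**Lower bound.** Assume $\varepsilon\ge r^{-2}$, since otherwise the last term of (2) dominates. Let $N$ be the least odd integer that is at least $2L$, and let $C_1=\max\{1,30/c_1\}$. We use two choices of scales:
$$
\delta_i=C_1\varepsilon/r\qquad\text{or}\qquad\delta_i=C_1\varepsilon\,b(i)/D .
$$
In both cases, (7) gives $C_1\varepsilon/3\le\sum_i\delta_i\le C_1\varepsilon$. Also $r^{-4}\le\delta_i\le C_1\varepsilon/\sqrt r$. Thus (8) holds when $\varepsilon_0$ is small and $r$ is large.

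By Proposition 6.1, the mean entropies differ by at least $10\varepsilon$, and the variances are $O(\varepsilon^2L^2/\sqrt r)$. An estimator therefore gives a test that is correct with probability at least $0.6$ under each hypothesis. If (9) held, Proposition 6.2 applied to this test would give $0.2\le se^{-N}\le1/r$. So (9) fails for both choices.

The first choice then gives $n\ge cr/(\varepsilon L)$. The second gives $\sqrt{n\max\{n,D\}}\ge cD/(\varepsilon L^2)$, and so
$$
n\ge c\min\left\{\frac D{\varepsilon L^2},\frac D{\varepsilon^2L^4}\right\}.
$$

**Upper bound.** Choose large constants $C_2$ and $C_3$ in this order, and let $n$ be $C_3$ times the expression in (2), rounded up. Measure the block labels of $n$ samples, obtaining counts $n_\ell$. By Chernoff's bound, with probability at least $1-1/r$,
$$
n\operatorname{tr}\rho_\ell\le2n_\ell+16L\qquad\text{for all }\ell .
$$
Condition on such counts, and define
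$$
t_\ell=\min\{b_\ell,\sqrt{n_\ell}\}+L,\qquad\theta_\ell=\frac{C_2t_\ell}{nL^2},\qquad K_\ell=\lfloor\theta_\ell^{-1/2}\rfloor .
$$
Apply Lemma 2.3 to $n$ fresh samples, with these degrees and $\Lambda=1$.

Put $E=\min\{D,\sqrt{Dn}\}+rL$. Cauchy–Schwarz and $D\ge r$ give
$$
\sum_\ell b_\ell t_\ell\le E,\qquad\sum_\ell t_\ell^2\le2\min\{D,n\}+2rL^2\le2E^2/r .
$$
The choice of $n$ ensures $C_2E/(nL^2)\le\varepsilon/16$. It follows that $2\le K_\ell\le\sqrt{nL}\le n/2$ and $\theta_\ell\le\delta_\ell\le4\theta_\ell$. The bias is thus at most $\varepsilon/2$, and $\sum_\ell\delta_\ell^2\le\varepsilon^2/r$.

Next, $t_\ell\ge L$ and $\min\{b_\ell,\sqrt{n\operatorname{tr}\rho_\ell}\}\le4t_\ell$. Hence
$$
\frac{s_{\ell j}+j}{n\delta_\ell j^2}\le\frac L{C_2j}+\max\left\{\frac{4L^2}{C_2j^2},\frac{16L^4}{C_2^2j^4}\right\}.
$$
For large $C_2$, the $j$-th term of the inner sum in (4) is therefore at most $\max_{a\in\{1,2,4\}}(L/(4j))^{aj}$. This is at most $e^{L/e}\le\sqrt r$ for all $j$, and at most $4^{-j}$ for $j>L$. The variance is at most
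$$
CL^2/n+2\varepsilon^2L/\sqrt r\le\varepsilon^2/100 .
$$
By Chebyshev's inequality, the total failure probability is at most $1/r+1/25<1/3$. ∎

### 6.3 Proof of Theorem 1.4

Use Section 6.1 with one block, so that $r=d$ and $D=d^2$. Set $\delta_i=c_2/K^2$ for a small constant $c_2$. Since $K^2\ge d$, (8) holds for every odd $N\le6K$. If the constant in the bias assumption is small enough, Proposition 6.1 and $s\ge d/3$ show that the estimator $\widehat S$ satisfies
$$
\mathbb E_1\widehat S-\mathbb E_0\widehat S\ge\frac{c_1c_2s}{2K^2}. \tag{13}
$$
If $n<K$, taking $N\in\{n,n+1\}$ odd contradicts the first claim of Proposition 6.2. Thus $n\ge K$, and so $\Phi\le2K$.

Suppose that $\Phi\ge1$, and let $V$ be the worst-case variance, which we may assume finite. Choose an odd $N\in[\Phi,3\Phi]$. One of the two summands of $\Phi$ is at least $N/6$, so
$$
\frac{K^2}n\ge\frac N6\qquad\text{or}\qquad\frac{K^2d}{\sqrt{nn'}}\ge\frac{N^2}{36}.
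$$
Either inequality implies (9) when $c_2$ is small. Proposition 6.2 and (13) give $V\ge ce^{2N}/K^4\ge ce^{\Phi}/K^4$.

Finally, consider (12) with $g=1$. A sample of $\rho_\theta$ is equivalent to a Bernoulli variable with mean $\sin^2\theta$, which has Fisher information $4$. By the Cramér–Rao inequality, the mean of $\widehat S$ has derivative at most $2\sqrt{nV}$ in absolute value. Between $\omega_0$ and $I/d$, this mean changes by at least $\frac12\log d$. Hence $V\ge c\log^2d/n$. Averaging the two lower bounds on $V$ proves the theorem. ∎

## A Proof of Lemma 2.1

We use the squares together with a few extra nodes, as in Špalek's dual polynomial [Špa08]. Let
$$
\mathcal Z=\{\delta/8,\delta/4,\delta/2\}\cup\{k^2\delta:1\le k\le N\},\qquad Q(x)=\prod_{z\in\mathcal Z}(1-x/z).
$$
Partial fractions define a signed measure $\omega$ on $\{0\}\cup\mathcal Z$ by
$$
\frac1{xQ(x)}=\int\frac{d\omega(y)}{x-y}. \tag{14}
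$$
Expanding at infinity shows that the moments of $\omega$ of orders $0,\dots,N+2$ vanish. Its weights satisfy $\omega(\{0\})=1$ and
$$
|\omega(\{z\})|^{-1}=\prod_{z'\in\mathcal Z\setminus\{z\}}|1-z/z'|\qquad(z\in\mathcal Z).
$$

At each of the three small nodes, this product is at least $\frac14(1-\pi^2/12)\ge1/24$. At $z=k^2\delta$, the three small nodes contribute at least $21k^6$, and the other squares contribute
$$
\prod_{j\le N,\ j\ne k}\Big|1-\frac{k^2}{j^2}\Big|=\frac{(N-k)!\,(N+k)!}{2\,(N!)^2}\ge\frac12 .
$$
Thus $|\omega(\{k^2\delta\})|\le k^{-6}$, and $\int(1+y^2/\delta^2)\,d|\omega|\le C$. Write the Jordan decomposition as $\omega=m(\nu_0-\nu_1)$, with $\nu_0,\nu_1$ probability laws. Then $1\le m\le C$, which proves part 1.

Since $\sum_{z\in\mathcal Z}1/z\le16/\delta$, evaluating (14) at $x=-v$ gives
$$
\Delta\frac y{y+v}=\frac1{mQ(-v)}\ge\frac{e^{-16v/\delta}}m .
$$
This proves part 2.

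For part 3, use
$$
-x\log x=\int_0^\infty\Big(\frac x{x+v}-\frac x{1+v}\Big)dv.
$$
With $x=y$, part 2 gives $\Delta(-y\log y)\ge c_0\delta/16$. With $x=1-y$, the contribution is nonnegative, because (14) gives
$$
\Delta\frac{1-y}{1-y+v}=\frac v{m(1+v)Q(1+v)}>0 .
$$
The sign follows since $1+v$ exceeds every node and $|\mathcal Z|=N+3$ is even. ∎

## B Proof of Lemma 2.3

We use three results from [CGW26]. Let $\mathrm{Cyc}_k$ be the average of the $k$-cycle permutation operators on $k$ registers.

**(F1)** [CGW26, Lemma 2.1]. For $K\ge2$ there is a polynomial $p_K$ of degree at most $K$, with $p_K(0)=0$, such that for $0<x\le1$ and $2\le j\le K$,
$$
|p_K(x)+x\log x|\le2/K^2,\qquad|p_K'(x)|\le C\log(e/x),\qquad|p_K^{(j)}(x)|\le\frac{C^jK^{j-2}}{\max\{x,j^2/K^2\}^{j/2}} .
$$

**(F2)** [GB10; CGW26, Lemma 4.1]. Let $O_k$ be permutation-invariant Hermitian operators on $k\le n$ registers. Let $G$ be the sum over $k$ of the average of $O_k$ over all $k$-subsets of the $n$ registers. The variance of $G$ on $\rho^{\otimes n}$ is at most
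$$
\sum_{j\ge1}\binom nj^{-1}\operatorname{tr}(\rho^{\otimes j}B_j^2),\qquad
B_j=\sum_{k\ge j}\binom kj\operatorname{tr}_{j+1,\dots,k}\big[O_k(I\otimes\rho^{\otimes(k-j)})\big].
$$
The statement in [CGW26] takes $O_k$ proportional to $\mathrm{Cyc}_k$, but its proof uses only permutation invariance.

**(F3)** [CGW26, Lemmas 4.2 and 4.3]. Let $O_k=a_k\mathrm{Cyc}_k$ and $p(x)=\sum_ka_kx^k$, and let $\lambda_i$ be the eigenvalues of $\rho$. Then $B_1=p'(\rho)$. If $|p^{(j)}(x)|\le A\max\{x,t\}^{-j/2}$ on $[0,\|\rho\|]$, then
$$
\operatorname{tr}(\rho^{\otimes j}B_j^2)\le\frac{2^jA^2(s+j)^j}{(j!)^2(j-1)!},\qquad s=\sum_i\frac{\lambda_i}{\max\{\lambda_i,t\}} .
$$
These lemmas are stated for states, with the derivative bound on $[0,1]$. Their proofs do not use $\operatorname{tr}\rho=1$ to obtain this inequality, and they evaluate $p^{(j)}$ only at convex combinations of eigenvalues. So the form above holds for subnormalized $\rho$ as well.

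For block $\ell$, set
$$
f_\ell(x)=\Lambda\,p_{K_\ell}(x/\Lambda)-x\log\Lambda=\sum_ka_{\ell k}x^k .
$$
By (F1), on $[0,\Lambda]$ this polynomial is within $2\delta_\ell$ of $-x\log x$, and
$$
|f_\ell'(x)|\le C\log(e/x),\qquad|f_\ell^{(j)}(x)|\le C^j\delta_\ell^{1-j/2}\max\{x,j^2\delta_\ell\}^{-j/2}.
$$

Let $Q_\ell$ project onto block $\ell$, and measure the observable $G$ of (F2) with $O_k=\sum_\ell a_{\ell k}Q_\ell^{\otimes k}\mathrm{Cyc}_k$. Its mean is $\sum_\ell\operatorname{tr}f_\ell(\rho_\ell)$, which gives the bias bound.

Each $B_j$ is the direct sum over $\ell$ of the kernels for $(f_\ell,\rho_\ell)$, supported on the ranges of the $Q_\ell^{\otimes j}$. Their weighted squared norms therefore add. The term $j=1$ is at most
$$
\frac Cn\sum_i\lambda_i\log^2(e/\lambda_i)\le\frac{C\log^2r}n ,
$$
as in [CGW26, Section 4.3].

For $j\ge2$, apply (F3) to $\rho_\ell$ with $t=j^2\delta_\ell$ and $A=C^j\delta_\ell^{1-j/2}$. Here $s\le s_{\ell j}$. The inequalities $\binom nj^{-1}\le j!\,(2/n)^j$ and $j!\,(j-1)!\ge2^{-j}(j/e)^{2j}$ then give (4). ∎
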